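\documentclass[reprint,amsmath,amssymb,aps,prl]{revtex4-1}
\usepackage{amsthm}
\DeclareMathOperator{\supp}{supp}
\theoremstyle{remark}
\newtheorem{theorem}{\indent \emph{\textbf{Theorem}}}

\begin{document}

\title{The cost of mining long itemsets from a quantum database state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The quantum algorithm of Yu, Gao, Wang and Wen for association rules mining loads a database with $N$ transactions and $W$ nonzero entries into the amplitudes of a state, and reads off the supports of items and pairs. We ask what it costs to read the support of a $k$-itemset from this state, to error $\epsilon$. For fixed $k$ we determine both the number of copies and the number of calls to a preparation unitary. The exponents of $N$ are set by half the approximate degree of the AND of $k$ bits. For long itemsets the cost saturates. The number of calls becomes $\Theta(\sqrt{W/\epsilon})$, with no logarithmic factor, and at constant error this happens when $k$ is of order $(\log\log N)^2$. The number of copies becomes $\Theta(W\log(1/\epsilon)/\log N)$, and with at most $\sqrt N$ items that many copies give the supports of all itemsets at once.
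\end{abstract}

\maketitle

\emph{Introduction.---}Many quantum algorithms for data analysis begin by storing a table in the amplitudes of a state. For association rules mining (ARM), Yu, Gao, Wang and Wen \cite{YGWW} take an $N\times M$ binary matrix $D$ with $W$ ones, whose rows are transactions and whose columns are items, and prepare
\begin{equation}
|\phi_D\rangle=\frac1{\sqrt W}\sum_{i,j}D_{ij}|i\rangle|j\rangle .
\end{equation}
They discard the first register and obtain the frequent 1-itemsets and 2-itemsets from the second. The reduced state is proportional to $D^TD$, so it holds nothing else. The full state, however, determines $D$. How much does it cost to extract the support of a longer itemset from $|\phi_D\rangle$?

With an oracle for the entries of $D$, the query cost does not depend on $N$ \cite{YGWW2}. With only the state, there are two direct methods. One can measure $\mathcal O(W\log W)$ copies and learn $D$. Or one can use the preparation unitary to simulate the entry oracle \cite{AA,GMF} and apply amplitude estimation, which takes $\widetilde{\mathcal O}(\sqrt W/\epsilon)$ calls for an itemset of fixed length. We know of no better algorithm and no earlier lower bound for this task. The closest work concerns symmetric properties of functions and distributions. Moment matching gives classical lower bounds for these \cite{RRSS}, including the $N/\log N$ law for support size \cite{VV}. Quantum query lower bounds for functions come from dual polynomials, which reach $\sqrt N$ up to logarithmic factors \cite{BKT}, from compressed oracles and their extensions \cite{Zh,LZ,B26}, and from moment matching \cite{KMSS}.

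In this letter we answer the question for both kinds of access (Theorem~\ref{main}). For short itemsets, one encounter with a row is worth two of its entries. The same halving is known in subdiffraction imaging \cite{Tsang}, and the resulting query exponents are those of multi-collision finding \cite{LZ}. Our main results concern long itemsets, where the constants must not depend on $k$. We show that $\mathcal O(\sqrt{W/\epsilon})$ calls suffice for every length, and that this is optimal once $k$ exceeds a constant times $(\log\log N)^2$. For copies, a logarithmic saving survives at every length, and $o(W)$ copies suffice to mine all itemsets at constant error.

\emph{Review of ARM and the model.---}Let $a=W/N\geq1$ be the mean transaction length. For a set $X$ of $k$ items, let $x^i\in\{0,1\}^k$ be row $i$ restricted to $X$, and let $f(x)=x_1\cdots x_k$. The support of $X$ is
\[
\supp(X)=f_D=\frac1N\sum_i f(x^i).
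\]
An algorithm knows $N$, $M$, $W$ and $X$. For every $D$ it must estimate $f_D$ to additive error $\epsilon$ with probability at least $2/3$. Let $n(k,\epsilon)$ be the least number of copies of $|\phi_D\rangle$ needed. Let $T(k,\epsilon)$ be the least number of controlled calls to $U$ and $U^\dagger$ needed, where $U$ is any unitary with $U|\bot\rangle=|\phi_D\rangle$ and $|\bot\rangle$ is an extra basis state. We write $\log$ for $\log_2$ and put
\[
\beta_t=\frac1{2-2^{1-t}}=\frac12+\frac1{2^{t+1}-2}.
\]

Let $E_d=E_d(k)$ be the least uniform error with which a polynomial of degree at most $d$ approximates $f$ on $\{0,1\}^k$. We use two standard facts.

(F1) If $d<k$, then $E_d\geq2^{-k}$. Moreover, by linear programming duality, there are distributions $P_0,P_1$ on $\{0,1\}^k$ that agree on all polynomials of degree at most $d$ and whose means of $f$ differ by $2E_d$.

(F2) For $2^{-k}\leq\delta\leq1/3$, the least $d$ with $E_d\leq\delta$ is $\Theta(\sqrt{k\log(1/\delta)})$ \cite{NS,BCWZ}.

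\emph{Estimation with a coherent sample of rows.---}Both of our query algorithms use one subroutine. It holds partial information about a random set of rows in superposition, as learning graphs do \cite{B12}, and it runs phase estimation on top of this sample.

Fix maps $F_0=1,F_1,\dots,F_J$ from $\{0,1\}^k$ to real unit vectors, and positive weights $p_0,\dots,p_J$ with sum 1. Put
\[
\kappa(x,x')=\sum_lp_l\langle F_l(x),F_l(x')\rangle .
\]
Call $g$ \emph{elementary} if $g(x,x')$ or $g(x',x)$ has the form
\begin{equation}\label{elem}
\sum_{j=1}^k(x_j-x'_j)\langle\alpha_j(x),F_l(x')\rangle
\end{equation}
for some $l$ and some real vectors $\alpha_j(x)$. Its \emph{price} is $\max_x(\sum_j\|\alpha_j(x)\|^2/p_l)^{1/2}$. The price of a sum of elementary functions is the sum of their prices.

\begin{theorem}\label{sub}
If $1-\kappa$ has price $\Lambda_1$ and $\kappa(x,x')(f(x)-f(x'))$ has price $\Lambda_2$, then
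\[
T(k,\epsilon)=\mathcal O\Big(1+\sqrt{WN}\Big(\Lambda_1+\frac{\Lambda_2}{\epsilon N}\Big)\Big).
\]
\end{theorem}

\begin{proof}
1. Two calls and a flag qubit implement the reflection $O_D$ that exchanges $|\bot\rangle$ and $|\phi_D\rangle$. For a matrix $K$ indexed by databases, let $\gamma(K)$ be the infimum of $\max_D\|u_D\|\max_{D'}\|v_{D'}\|$ over representations
\[
K(D,D')=\langle u_D|(O_D-O_{D'})\otimes I|v_{D'}\rangle .
\]
This is a norm, and it is unchanged when rows or columns are multiplied by phases. By \cite[Theorem 11]{B15}, unit vectors $\sigma_D$ can be prepared to any constant error with $\mathcal O(1+\gamma(1-\langle\sigma_D|\sigma_{D'}\rangle))$ uses of $O_D$.

2. For $0<\tau\leq1$, let $\kappa_\tau=1-\tau+\tau\kappa$. This is the Gram kernel of the unit vectors $r_x=\bigoplus_l\sqrt{q_l}F_l(x)$, where $q_l=\tau p_l+(1-\tau)\delta_{l0}\geq\tau p_l$. We claim that for $g$ of price $\Lambda$,
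\begin{equation}\label{basic}
\gamma\Big(\sum_ig(x^i,x'^i)\prod_{i'\neq i}\kappa_\tau(x^{i'},x'^{i'})\Big)\leq\Lambda\sqrt{\frac{WN}\tau}.
\end{equation}
Since $O_D$ is real and symmetric, it suffices to treat $g$ of the form (\ref{elem}). Let $R_D=\bigotimes_ir_{x^i}$. Obtain $R_D^{ij}$ from $R_D$ by replacing its $i$th factor with $\alpha_j(x^i)/\sqrt{q_l}$, placed in summand $l$. Take
\[
u_D=\sqrt W\sum_{i,\,j\in X}|i,j\rangle\otimes R_D^{ij},\qquad v_{D'}=|\bot\rangle\otimes R_{D'}.
\]
Since $\sqrt W\langle i,j|O_D-O_{D'}|\bot\rangle=x^i_j-x'^i_j$, these vectors represent the matrix in (\ref{basic}). Their norms are at most $\Lambda\sqrt{WN/\tau}$ and 1.

3. Let $\mathcal K=\prod_i\kappa(x^i,x'^i)$. Differentiating $\prod_i\kappa_\tau$ in $\tau$ and integrating (\ref{basic}) gives $\gamma(1-\mathcal K)\leq2\Lambda_1\sqrt{WN}$. The case $\tau=1$ of (\ref{basic}) gives $\gamma(\mathcal K\cdot(f_D-f_{D'}))\leq\Lambda_2\sqrt{WN}/N$.

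4. With $R_D$ taken at $\tau=1$, let
\[
\sigma_D=R_D\otimes\frac1{\sqrt L}\sum_{m=0}^{L-1}e^{imf_D}|m\rangle .
\]
For $b=f_{D'}-f_D$ we have $1-e^{imb}=-ib\int_0^me^{i\theta b}d\theta$. Hence
\[
\gamma(1-\langle\sigma_D|\sigma_{D'}\rangle)\leq\gamma(1-\mathcal K)+L\,\gamma(\mathcal K\cdot(f_D-f_{D'})).
\]
Prepare $\sigma_D$ to error $0.1$. For a suitable $L=\mathcal O(1/\epsilon)$, a Fourier measurement of its last register gives $f_D$ to error $\epsilon$ with probability at least $0.8$.
\end{proof}

\emph{Quantum algorithms.---}

\emph{1. Short itemsets.}

\begin{theorem}\label{short}
Let $t=\lceil k/2\rceil$. For $1/N\leq\epsilon\leq1$,
\[
T(k,\epsilon)\leq(2k)^{\mathcal O(k)}\sqrt{WN}(\epsilon N)^{-\beta_t}.
\]
For $N^{-1/2}\leq\epsilon\leq1$, $n(k,\epsilon)=\mathcal O(t^2W(\epsilon^2N)^{-1/t})$.
\end{theorem}

\begin{proof}
1. For calls, put $y=(2x-1)/\sqrt k$, $c=\langle y,y'\rangle$, $J=t-1$ and $F_l(x)=y^{\otimes l}$. Let $u=(\epsilon N)^{-\beta_t}\leq1$, and take $p_l$ proportional to $u^{2-2^{1-l}}$. The weights are nonincreasing, and
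\[
p_{l+1}/\sqrt{p_l}\leq u,\qquad 1/\sqrt{p_{t-1}}\leq\sqrt t\,u\epsilon N .
\]
Since $1-c=\frac2{\sqrt k}\sum_jy_j(x_j-x'_j)$, the function $c^l(1-c)$ is elementary with price at most $2/\sqrt{p_l}$. Therefore
\[
1-\kappa=\sum_{l\leq t-2}(p_{l+1}+\dots+p_{t-1})c^l(1-c)
\]
has price $\Lambda_1\leq2t^2u$. The same bound holds for $(1-\kappa)f(x)$, by absorbing $f(x)$ into $\alpha_j$, and for $(1-\kappa)f(x')$, by symmetry.

2. It remains to price $f(x)-f(x')$. Write $f=f_1f_2$ with monomials of degree at most $t$, so that
\begin{align*}
f(x)-f(x')={}&f_1(x)(f_2(x)-f_2(x'))\\
&+(f_1(x)-f_1(x'))f_2(x').
\end{align*}
Telescope both differences. Up to exchanging $x$ and $x'$ and a sign, each term is $x_j-x'_j$ times a monomial in $x$ times a monomial of degree at most $t-1$ in $x'$. The last factor is a combination of coordinates of $F_0(x'),\dots,F_{t-1}(x')$ with total coefficient $(2k)^{\mathcal O(k)}$. Thus $\Lambda_2\leq(2k)^{\mathcal O(k)}u\epsilon N$, and Theorem~\ref{sub} applies.

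3. For copies, split $X$ into $t$ blocks, all pairs except possibly one singleton. For each block take a Poisson number of copies with mean $\lambda W$, and measure the row index of each copy. For a pair $\{j,j'\}$, measure the item register in a basis containing $(|j\rangle\pm|j'\rangle)/\sqrt2$. The two counts in row $i$ are independent Poisson variables with means $\lambda(x^i_j\pm x^i_{j'})^2/2$. Their difference divided by $2\lambda$ has mean $x^i_jx^i_{j'}$ and variance at most $1/\lambda$. For a singleton, use the count divided by $\lambda$.

Multiply these estimates within each row and average over the rows. The result has mean $f_D$ and variance at most $((1+1/\lambda)^t-1)/N$. For $\lambda=100t(\epsilon^2N)^{-1/t}$ this is below $\epsilon^2/50$. Abort if the number of copies exceeds ten times its mean.
\end{proof}

\emph{2. Long itemsets.} Here the sample stores only whether each sampled transaction contains $X$.

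\begin{theorem}\label{long}
For every $k$ and $1/N\leq\epsilon\leq1$, we have $T(k,\epsilon)=\mathcal O(\sqrt{W/\epsilon})$ with an absolute constant.
\end{theorem}

\begin{proof}
Take $J=1$, $F_1(x)=|f(x)\rangle$ and $p_1=p=1/(2\epsilon N)$. Let $\alpha_j(x)=-|1\rangle$ if $j$ is the position of the first zero of $x$, and $\alpha_j(x)=0$ otherwise. Then (\ref{elem}) with $l=1$ equals $g(x,x')=(1-f(x))f(x')$, which therefore has price $1/\sqrt p$. Moreover,
\begin{align*}
1-\kappa&=p\,(g(x,x')+g(x',x)),\\
\kappa\cdot(f(x)-f(x'))&=(1-p)(g(x',x)-g(x,x')).
\end{align*}
Apply Theorem~\ref{sub} with $\Lambda_1=2\sqrt p$ and $\Lambda_2\leq2/\sqrt p$.
\end{proof}

\emph{3. All itemsets.} Measuring a copy reveals a purchase. We instead cancel the purchases by interference, as in a nulling receiver \cite{Ken}, and detect the items that were not bought. What remains is lossy population recovery. Step 3 below is an explicit form of the three-lines argument that Polyanskiy, Suresh and Wu \cite{PSW} gave for that problem.

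\begin{theorem}\label{all}
Let $N$ be sufficiently large, $M\leq\sqrt N$ and $N^{-1/100}\leq\epsilon\leq1/2$. Then $\mathcal O(W\log(1/\epsilon)/\log N)$ copies suffice to estimate the supports of all $2^M$ itemsets to error $\epsilon$, simultaneously with probability at least $2/3$.
\end{theorem}

\begin{proof}
1. Measure $\lceil a\sqrt N\rceil$ copies in the computational basis. By Bernstein's inequality this gives all item supports to error $\epsilon/4$, except with probability $o(1)$. Let $F$ be the set of items whose estimate is at least $3\epsilon/4$. For itemsets not contained in $F$, the answer 0 is correct. Assume $F\neq\emptyset$. Among the $K=N|F|$ cells in the columns $F$, the fraction $p$ of ones is at least $\epsilon/2$.

2. Put $\mu=10\ln(4/\epsilon)/\ln N<1/4$ and $\lambda=-\ln(1-\mu)\leq2\mu$. Take a Poisson number of copies with mean $\lambda W$, aborting if it exceeds twice the mean. Regard the copies as photons in modes $(i,j)$. Their state is the average over $\vartheta$ of the coherent state with amplitudes $\sqrt\lambda e^{i\vartheta}D_{ij}$. We analyze each $\vartheta$ separately and keep only the modes with $j\in F$.

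The uniform superposition of these modes has amplitude $\zeta_0=\sqrt{\lambda K}pe^{i\vartheta}$. A heterodyne measurement of this one mode returns $\zeta$ with $|\zeta-\zeta_0|\leq3$, except with probability $e^{-9}$. Prepare the mode again with amplitude $\zeta-\sqrt{\lambda K}\zeta/|\zeta|$. This differs from $\sqrt{\lambda K}(p-1)e^{i\vartheta}$ by a number $z$ with
\[
|z|\leq(1+2/p)|\zeta-\zeta_0|\leq18/\epsilon .
\]
Mode $(i,j)$ now has amplitude $\sqrt\lambda e^{i\vartheta}(D_{ij}-1)+z/\sqrt K$. The rows are independent, and each is within trace distance $|z|/\sqrt N$ of the ideal state with $z=0$. Measure all photon numbers.

For $X\subseteq F$, let $Y_i$ be the number of occupied modes $(i,j)$ with $j\in X$. In the ideal state $Y_i$ is binomial with parameters $w_i$ and $\mu$, where $w_i$ is the number of items of $X$ missing from row $i$.

3. Let $\Omega=\{\omega:\frac12<\mathrm{Re}\frac1{1-\omega}<\frac1{2\mu}\}$. It contains 0 and is bounded by the unit circle and the circle $\mathcal C$ with center $1-\mu$ and radius $\mu$. Let $\nu$ be its harmonic measure at 0, and let $\Phi(\omega)=(4/\epsilon)^{2\omega/(1-\omega)}$. Then $\Phi$ is bounded and holomorphic on $\Omega$, and $\Phi(0)=1$. We have $|\Phi|=\epsilon/4$ on the unit circle and $|\Phi|\leq(4/\epsilon)^{1/\mu}=N^{1/10}$ on $\mathcal C$. Define
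\[
\Gamma(y)=\mathrm{Re}\int_{\mathcal C}\Big(\frac{\omega-1+\mu}\mu\Big)^y\Phi(\omega)\,d\nu .
\]
Then $|\Gamma|\leq N^{1/10}$. For $Y$ binomial with parameters $w,\mu$, we have $\mathbb E\,\Gamma(Y)=\mathrm{Re}\int_{\mathcal C}\omega^w\Phi\,d\nu$. The integral over the whole boundary is $\delta_{w0}$, so this expectation is within $\epsilon/4$ of $\delta_{w0}$.

4. Output $N^{-1}\sum_i\Gamma(Y_i)$. Its bias is at most $\epsilon/4+36N^{-2/5}/\epsilon\leq\epsilon/2$. By Hoeffding's inequality it deviates from its mean by more than $\epsilon/2$ with probability at most $2\exp(-\epsilon^2N^{4/5}/8)$. A union bound over at most $2^{\sqrt N}$ itemsets finishes the proof.
\end{proof}

\emph{Lower bounds.---}From now on $a\geq k$ is an integer and $M\geq a+k$. For $x\in\{0,1\}^k$, form a transaction that contains item $j\in X$ if $x_j=1$, a substitute item $j'$ if $x_j=0$, and $a-k$ fixed filler items. Its normalized indicator vector is
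\[
v(x)=v_0+\frac1{\sqrt a}\sum_j\big(x_j-\tfrac12\big)(e_j-e_{j'}),
\]
where $v_0$ is fixed and $\|v(x)-v_0\|=s:=\sqrt{k/(2a)}$.

We draw the $N$ rows independently from one of two distributions. The \emph{advantage} of a test is the difference between its two acceptance probabilities. Suppose that $\epsilon\geq N^{-1/2}$ and the two means of $f$ differ by at least $24\epsilon$. By Chebyshev's inequality, a support estimator then gives a test with advantage at least $1/4$. The same holds for large $N$ if the difference is a constant greater than $2\epsilon$.

\emph{1. A progress bound.} We keep each row in a quantum register $\mathcal H$, in the spirit of compressed oracles \cite{Zh,LZ}. Let $\{\mathsf P_x\}$ be a projective measurement on $\mathcal H$, and let
\[
A=\sum_xv(x)\otimes\mathsf P_x:\ \mathcal H\to\mathbb C^M\otimes\mathcal H .
\]
A unit vector $\xi\in\mathcal H$ \emph{generates} the distribution $\|\mathsf P_x\xi\|^2$. Operators on $\mathcal H$ act on $\mathbb C^M\otimes\mathcal H$ through the second factor.

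\begin{theorem}\label{prog}
Let $G_0=I,G_1,\dots,G_J$ be bounded positive semidefinite operators with $G_j\xi=0$ for $j\geq1$. Suppose that $C_j=[G_{j+1},A]$ satisfies $C_j^\dagger C_j\leq s_j^2G_j$ for $j<J$. Let $V$ be unitary, and suppose that $\Delta=V^\dagger AV-A$ satisfies $\Delta=\Pi\Delta\Pi$ for a projector $\Pi\leq G_J$. Then, for some choice of preparation unitaries, $T$ calls distinguish the distributions generated by $\xi$ and $V\xi$ with advantage at most
\[
2T\|\Delta\|\prod_{j<J}\Big(\frac{4s_jT}N\Big)^{2^{j-J}}.
\]
\end{theorem}

\begin{proof}
1. For $B:\mathcal H\to\mathbb C^M\otimes\mathcal H$, put $\hat B=N^{-1/2}\sum_i|i\rangle\langle\bot|\otimes B^{(i)}$, where $B^{(i)}$ acts on row $i$. Then
\begin{equation}\label{hat}
\hat B^\dagger\hat B\leq\frac1N\sum_i(B^\dagger B)^{(i)}.
\end{equation}
Choose $U=\exp(\frac\pi2(|\phi_D\rangle\langle\bot|-|\bot\rangle\langle\phi_D|))$. Running the algorithm on a random database is the same as starting the rows in $\xi^{\otimes N}$ and evolving under $\pm(\hat A-\hat A^\dagger)$ during the calls, subject to the controls. The total evolution time is at most $2T$. Let $\psi$ be the state at a given time.

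2. Let $m_j$ be the largest expectation of $N^{-1}\sum_iG_j^{(i)}$ during the run, so $m_0=1$. For $j\geq1$ the expectation starts at 0, and the gates of the algorithm do not change it. The commutator of $\sum_iG_{j+1}^{(i)}$ with $\hat A-\hat A^\dagger$ is $\hat C_j+\hat C_j^\dagger$. By (\ref{hat}), the expectation of this sum changes at rate at most $2\|\hat C_j\psi\|\leq2s_j\sqrt{m_j}$. Hence
\[
m_{j+1}\leq\frac{4s_jT}N\sqrt{m_j}.
\]

3. Up to $V^{\otimes N}$, which does not affect the output, the run from $(V\xi)^{\otimes N}$ is the run from $\xi^{\otimes N}$ with $A+\Delta$ in place of $A$. The operator $\hat\Delta$ commutes with $\sum_i\Pi^{(i)}$. On the eigenspace with eigenvalue $m$, its norm is at most $\|\Delta\|\sqrt{m/N}$ by (\ref{hat}). The same bound holds for $\hat\Delta-\hat\Delta^\dagger$, whose two terms have orthogonal domains and orthogonal ranges. So $\|(\hat\Delta-\hat\Delta^\dagger)\psi\|\leq\|\Delta\|\sqrt{m_J}$. By Duhamel's formula the two final states are within $2T\|\Delta\|\sqrt{m_J}$ of each other. Now apply the recursion from step 2.
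\end{proof}

\emph{2. Matching moments.}

\begin{theorem}\label{mom}
Let $2t-2<k$ and $0<\eta\leq1$. There are two row distributions whose means of $f$ differ by $2\eta E_{2t-2}$, and for which advantage $1/4$ requires
\[
T\geq\frac N{4s}(4\eta N)^{-\beta_t},\qquad n\geq\frac{2tW}{ek}(256\eta^2N)^{-1/t}.
\]
\end{theorem}

\begin{proof}
1. Take $P_0,P_1$ from (F1) with $d=2t-2$. On the space $\mathcal H_0$ of functions on $\{0,1\}^k$, let $A_0$ be multiplication by $v(x)$. Let $\Pi_j$ project onto the orthogonal complement of $\{q\sqrt{P_0}:\deg q<j\}$, with $\Pi_0=I$.

The map $q\sqrt{P_0}\mapsto q\sqrt{P_1}$ for $\deg q\leq t-1$ is a well-defined isometry. Extend it to a unitary $S$, and put $A_1=S^\dagger A_0S$. With respect to $A_1$, the vector $\sqrt{P_0}$ generates $P_1$. Since $v$ is affine, $A_1=A_0$ on the kernel of $\Pi_{t-1}$. The components of $A_0-A_1$ are Hermitian, so
\[
A_0-A_1=\Pi_{t-1}(A_0-A_1)\Pi_{t-1},\qquad\|A_0-A_1\|\leq2s .
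\]

2. Add a flag qubit, and let $A=\sum_bA_b\otimes|b\rangle\langle b|$. Let $V$ rotate the flag by $\arcsin\eta$. Put
\[
\xi=\sqrt{P_0}\otimes|\chi\rangle,\qquad|\chi\rangle=\sqrt{\tfrac{1+\eta}2}|0\rangle+\sqrt{\tfrac{1-\eta}2}|1\rangle .
\]
Then $\xi$ and $V\xi$ generate $\frac{1\pm\eta}2P_0+\frac{1\mp\eta}2P_1$, whose means of $f$ differ as claimed. With $Z$ the Pauli matrix on the flag, $\|V^\dagger ZV-Z\|=2\eta$. So $\Delta=\frac12(A_0-A_1)\otimes(V^\dagger ZV-Z)$ has norm at most $2\eta s$.

Take $J=t-1$, $G_j=\Pi_j$ and $\Pi=\Pi_J$. For $j<J$, the commutator $C_j$ vanishes on the kernel of $\Pi_j$. It consists of the two off-diagonal blocks of $A-v_0$ with respect to $\Pi_{j+1}$, so $\|C_j\|\leq s$. Theorem~\ref{prog} bounds the advantage by $\eta N(4sT/N)^{1/\beta_t}$, which gives the bound on $T$.

3. For copies, give the tester the coherent state with amplitude vector $\sqrt{n/N}\,v(x^i)$ in each row $i$. Its photon number is Poisson with mean $n$, so with probability at least $1/2$, independently of $D$, it supplies $n$ copies. The advantage is thus reduced by at most a factor of 2.

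After a known displacement, a row is in the coherent state $|c_x\rangle$ with amplitude $\sqrt{n/N}(v(x)-v_0)$. Put $\Psi_b=\sum_x\sqrt{P_b(x)}|c_x\rangle|x\rangle$. Because $\|v(x)-v_0\|$ is constant, the components of $|c_x\rangle$ with fewer than $t$ photons are polynomials in $x$ of degree less than $t$. Hence $\Psi_0$ and $S^\dagger\Psi_1$ agree on these components. The rest of each vector has norm at most $\delta=((s^2n/N)^t/t!)^{1/2}$.

Write $\Psi_\pm=(\Psi_0\pm S^\dagger\Psi_1)/2$, so $\|\Psi_-\|\leq\delta$. The two states of a row have the purifications
\[
\Psi_+\otimes|\chi\rangle+\Psi_-\otimes Z|\chi\rangle,\qquad
\Psi_+\otimes|\chi\rangle+\Psi_-\otimes V^\dagger ZV|\chi\rangle .
\]
These are within $2\eta\delta$ of each other, so their $N$th tensor powers are within trace distance $2\eta\delta\sqrt N$. Thus $4\eta\delta\sqrt N\geq1/4$, and $t!\geq(t/e)^t$ gives the bound on $n$.
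\end{proof}

\emph{3. Long itemsets.} The query bound of Theorem~\ref{mom} has the prefactor $1/s$, so it falls short of Theorem~\ref{long} by a factor of order $\sqrt k$. To recover this factor, we grade the rows by the frequency of a hidden angle and replace the projectors $G_j$ by slow ramps.

\begin{theorem}\label{circle}
There are absolute constants $c,\epsilon_0>0$ with the following property. If $h=\lfloor\sqrt k/12\rfloor\geq1$ and $N^{-1/2}\leq\epsilon\leq\epsilon_0$, then
\[
T(k,\epsilon)\geq c\sqrt{WN}(\epsilon N)^{-\beta_{h+1}}.
\]
\end{theorem}

\begin{proof}
1. Let $\mathcal H=L^2(d\theta/2\pi)\otimes(\mathbb C^2)^{\otimes k}$, with Fourier basis $|m\rangle=e^{im\theta}$ in the first factor. Define the bits $x_j$ by the commuting projectors $(I+\cos\theta\,\sigma^z_j+\sin\theta\,\sigma^x_j)/2$. When the qubits are in $|0^k\rangle$, the bits are independent given $\theta$, and each equals 1 with probability $\cos^2(\theta/2)$. With $R$ the shift $|m\rangle\mapsto|m+1\rangle$,
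\begin{equation}\label{shift}
A-v_0=R\otimes B_++R^\dagger\otimes B_-,\qquad\|B_\pm\|\leq s .
\end{equation}
Here $B_\pm=a^{-1/2}\sum_j(e_j-e_{j'})\otimes(\sigma^z_j\mp i\sigma^x_j)/4$. Take $\xi=(2h+1)^{-1/2}\sum_{|m|\leq h}|m\rangle|0^k\rangle$.

2. Put $J=h$, $b_j=\lceil h/(J-j)^2\rceil$, $r_0=h$ and $r_{j+1}=r_j+b_j$. Then $r_J\leq4h$. Let $G_{j+1}$ be the function of $|m|$ that is 0 up to $r_j$, equals 1 from $r_{j+1}$ on, and is linear in between. It annihilates $\xi$. By (\ref{shift}), $C_j$ has norm at most $2s/b_j$ and vanishes on $|m|<r_j$. Since $G_j=1$ on $|m|\geq r_j$, we may take $s_j=2s(J-j)^2/h$.

3. Let $y(m)$ be 1 for $|m|\leq4h$, 0 for $|m|\geq5h$, and linear in between. With $d=10h$, put
\[
Y=\sum_my(m)\big(|m+d\rangle\langle m|-|m\rangle\langle m+d|\big)
\]
and $V=e^{\eta Y}$. Thus $V$ rotates the mutually orthogonal planes spanned by $|m\rangle$ and $|m+d\rangle$ for $|m|<5h$. The commutator $[Y,R]$ equals
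\[
\sum_m(y(m+1)-y(m))\big(|m+d+1\rangle\langle m|-|m+1\rangle\langle m+d|\big),
\]
and $[Y,R^\dagger]$ is its adjoint. Both have norm at most $2/h$.

Let $\Pi$ project onto the frequencies with $|m|\geq4h$ and $|m-d|\geq4h$. Then $\Pi\leq G_J$, $\Pi$ commutes with $Y$, and both commutators are supported on $\Pi$ on both sides. From $\Delta=\int_0^\eta e^{-\tau Y}[A,Y]e^{\tau Y}d\tau$ we get $\Delta=\Pi\Delta\Pi$ and $\|\Delta\|\leq4\eta s/h$.

4. We have $V\xi=(\cos\eta+\sin\eta\,R^d)\xi$, so $V$ multiplies the density of $\theta$ by $1+\sin2\eta\cos(d\theta)$. Given $\theta$, the mean of $f$ is
\[
\cos^{2k}(\theta/2)=4^{-k}\sum_m\binom{2k}{k+m}e^{im\theta}.
\]
The two means of $f$ therefore differ by
\[
\sin2\eta\sum_{|m|\leq2h}\Big(1-\frac{|m|}{2h+1}\Big)4^{-k}\binom{2k}{k+d+m}.
\]
Since $0\leq d+m\leq\sqrt k$, each normalized binomial coefficient is $\Omega(1/\sqrt k)$. The weights sum to $2h+1\geq\sqrt k/12$. So the difference is $\Omega(\sin2\eta)$, and for small enough $\epsilon_0$ it equals $24\epsilon$ for some $\eta=\mathcal O(\epsilon)$.

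5. The product $\prod_{i\geq1}i^{2^{1-i}}$ converges. Hence Theorem~\ref{prog} bounds the advantage by
\[
\mathcal O(\eta N)\Big(\frac{8sT}{hN}\Big)^{2-2^{-h}}.
\]
This must be at least $1/4$. The claim follows because $s/h=\mathcal O(1/\sqrt a)$ and $2-2^{-h}=1/\beta_{h+1}$.
\end{proof}

\emph{The optimal cost.---}We now combine the bounds. Table~\ref{tab} compares them with the direct methods.

\begin{theorem}\label{main}
Let $a\geq k$ be an integer, $M\geq a+k$, and $N$ sufficiently large. Let $\epsilon_0$ be a small absolute constant.

(a) Fix $k$ and let $t=\lceil k/2\rceil$. For $N^{-1/2}\leq\epsilon\leq2^{-k}/12$, with constants depending only on $k$,
\[
n=\Theta(W(\epsilon^2N)^{-1/t}),\quad T=\Theta(\sqrt{WN}(\epsilon N)^{-\beta_t}).
\]

(b) Fix $k$ and $\epsilon$, and suppose that $E_{2t}<\epsilon<E_{2t-2}$. Then the formulas in (a) hold for this $t$, with constants depending on $k$ and $\epsilon$.

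(c) For $N^{-1/2}\leq\epsilon\leq\epsilon_0$ and $k\geq144(1+\log\log N)^2$, we have $T=\Theta(\sqrt{W/\epsilon})$ with absolute constants. In contrast, for each fixed $\epsilon$ there is $c_\epsilon>0$ such that $T\leq\sqrt W\,2^{-\Omega(\sqrt{\log N})}$ whenever $k\leq c_\epsilon(\log\log N)^2$.

(d) For $N^{-1/100}\leq\epsilon\leq\epsilon_0$, $k\geq\ln^2N$ and $M\leq\sqrt N$, we have $n=\Theta(W\log(1/\epsilon)/\log N)$ with absolute constants.
\end{theorem}

\begin{proof}
(a) Use Theorem~\ref{short}, and Theorem~\ref{mom} with $\eta=12\epsilon/E_{2t-2}\leq12\cdot2^k\epsilon$.

(b) The lower bounds are Theorem~\ref{mom} with $\eta=1$. For the upper bounds we use approximate inclusion--exclusion \cite{LN}. Let $q=\sum_{|S|\leq2t}q_S\prod_{j\in S}x_j$ be a best approximation of $f$. Then $\sum_Sq_S\supp(S)$ is within $E_{2t}$ of $f_D$. M\"obius inversion gives $\sum_S|q_S|\leq2(2k+2)^{2t}$. Estimate each $\supp(S)$ to error $(\epsilon-E_{2t})/\sum_S|q_S|$ by Theorem~\ref{short}, taking medians to reduce the failure probability.

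(c) The upper bound is Theorem~\ref{long}. In Theorem~\ref{circle} we have $h\geq\log\log N$, so $(\epsilon N)^{\beta_{h+1}-1/2}\leq N^{2^{-h}}\leq2$. For the last claim, (F2) gives $E_{2t}\leq\epsilon/2$ for some $t=\mathcal O_\epsilon(\sqrt k)$, and $t\leq\frac12\log\log N$ if $c_\epsilon$ is small. The method in (b) then uses $\mathcal O_\epsilon((2k)^{\mathcal O(t)}\sqrt W N^{-2^{-t-1}})$ calls. Here $N^{-2^{-t-1}}\leq2^{-\sqrt{\log N}/2}$, while $(2k)^{\mathcal O(t)}=2^{o(\sqrt{\log N})}$.

(d) The upper bound is Theorem~\ref{all}. For the lower bound, let only $k'=\lfloor\ln^2N/\ln(1/\epsilon)\rfloor$ items of $X$ vary, and use the others as fillers. By (F2), $E_{2t-2}(k')>12\epsilon$ for some $t=\Omega(\log N)$. Theorem~\ref{mom} with $\eta=1$ gives $n=\Omega(Wt/k')$.
\end{proof}

\begin{table*}[t]
\caption{\label{tab}Cost of estimating the support of a $k$-itemset from $|\phi_D\rangle$. The parameter ranges are those of Theorem~\ref{main}.}
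\begin{ruledtabular}
\begin{tabular}{lcc}
 & Copies & Calls\\ \hline
Direct methods, fixed $k$ & $\mathcal O(W\log W)$ & $\widetilde{\mathcal O}(\sqrt W/\epsilon)$\\
$k=1,2$ & $\Theta(a/\epsilon^2)$ & $\Theta(\sqrt a/\epsilon)$\\
$k=3,4$ & $\Theta(aN^{1/2}/\epsilon)$ & $\Theta(\sqrt a\,N^{1/3}/\epsilon^{2/3})$\\
$k=5,6$ & $\Theta(aN^{2/3}/\epsilon^{2/3})$ & $\Theta(\sqrt a\,N^{3/7}/\epsilon^{4/7})$\\
Long itemsets & $\Theta(W\log(1/\epsilon)/\log N)$ & $\Theta(\sqrt{W/\epsilon})$\\
\end{tabular}
\end{ruledtabular}
\end{table*}

\emph{Conclusion.---}At high accuracy, items and pairs are the only itemsets whose supports can be read from the database state at a cost independent of $N$. Beyond them, the exponent of $N$ rises with the approximate degree, until the cost saturates at $\sqrt{W/\epsilon}$ calls or $W\log(1/\epsilon)/\log N$ copies.

The lower bounds also give a precise form to the remark on data privacy in \cite{YGWW}. The proof of Theorem~\ref{mom} uses only that $v$ is affine and that $\|v-v_0\|$ is constant, so it applies with $v_0=0$ and $s=1$ to all transactions of a fixed length. Two populations of such transactions with the same supports of items and pairs therefore cannot be distinguished with $o(\sqrt N)$ copies or $o(N^{1/3})$ calls.

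These bounds concern access through the state, and an entry oracle bypasses them. We have not shown that the algorithms from Theorem~\ref{sub} are efficient in gates. We have also not determined the cost for $\epsilon<N^{-1/2}$, or up to constant factors for lengths that grow but stay below saturation.

\end{document}
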